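# A Near-Tight Communication Lower Bound for Monotone Variational Inequalities on the Simplex under Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman proximal method PAUS solves a distributed monotone variational inequality on the $d$-dimensional simplex to accuracy $\varepsilon$ in $O(N)$ communication rounds, where $N=\delta\ln d/\varepsilon$ and $\delta$ is the similarity parameter in the $\ell_1$ geometry. The lower bounds behind its claimed optimality are Euclidean, and recent work on matrix games suggests that the simplex could be easier. We prove that $\Omega(N/\ln^9N)$ rounds are necessary whenever $N\le d^c$ and $\varepsilon\le c\delta/\ln^9N$, for an absolute constant $c>0$. The bound covers randomized algorithms that send unlimited messages and access the local operators through up to $\exp(d^{1/3})$ evaluations. The hard local operators are monotone and nonlinear, with Lipschitz constants up to $\delta d^9$. We do not claim the bound for saddle point problems. For problems that are $\mu$-strongly monotone relative to the entropy, the same construction shows that $\delta/\mu$ rounds are necessary up to logarithmic factors, in dimension polynomial in $\delta/\mu$ or larger.

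## 1 Introduction

Variational inequalities (VIs) include convex minimization, zero-sum games and many equilibrium problems. We study the distributed VI

$$\text{find } z^*\in\mathcal Z:\quad \langle F(z^*),z-z^*\rangle\ge0\quad\forall z\in\mathcal Z,\qquad F=\frac1m\sum_{k=1}^mF_k, \tag{1}$$

where only machine $k$ can evaluate the monotone operator $F_k$. Accuracy is measured by

$$\mathrm{Gap}(u)=\max_{z\in\mathcal Z}\langle F(z),u-z\rangle,$$

and the cost of an algorithm is its number of communication rounds.

### 1.1 Similarity

The local operators are $\delta$-similar if their differences are $\delta$-Lipschitz. The operators themselves may be much steeper. Beznosikov, Dvinskikh, Bylinkin, Semenov and Gasnikov [1] showed how to exploit similarity in an arbitrary norm. With exact operator values and exact local solves, their method PAUS achieves

$$\mathrm{Gap}=O(\delta D/K) \tag{2}$$

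after $K$ rounds, where $D$ is the Bregman radius of $\mathcal Z$ [1, Theorem 3.2]. Their main example is the simplex with the $\ell_1$ norm and the entropy, for which $D=\ln d$.

The rate (2) is called optimal in [1] by comparison with a Euclidean lower bound. That comparison says little about the simplex, where the $\ell_1$ and $\ell_2$ norms differ by a factor of up to $\sqrt d$.

There is also a concrete reason to doubt optimality. Matrix games with entries bounded by $\delta$ can be solved with $\tilde O((\delta/\varepsilon)^{2/3})$ matrix–vector products [6], whereas (2) gives $\tilde O(\delta/\varepsilon)$. Moreover, the workers in PAUS only evaluate their operators at points chosen by the server. Active workers or longer messages might save further rounds. We show that for general monotone operators in high dimension, these options save at most a polylogarithmic factor.

### 1.2 Related works

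**Lower bounds under similarity.** Arjevani and Shamir [2] proved the lower bound for convex minimization by giving the odd and even links of a chain to different machines. Beznosikov, Scutari, Rogozin and Gasnikov [3] obtained $\Omega(\frac\delta\mu\ln\frac1\varepsilon)$ for saddle point problems. This is the closest earlier result, and it is matched by [4]. Both lower bounds use Euclidean quadratics and restrict iterates to certain linear spans. The recent bounds of Luo, Rodomanov and Stich [5] for distributed saddle problems also concern span algorithms.

**Lower bounds on the simplex.** For matrix games, Kornowski and Shamir [7] proved that $\tilde\Omega(\varepsilon^{-2/3})$ products are necessary, and Wu and Fang [8] extended this to randomized methods. These bounds match the algorithm of Karmarkar, O'Carroll and Sidford [6], so matrix games of this kind cannot certify (2). Loginov et al. [9] study VIs on the $\ell_1$ ball whose operators are Lipschitz in the Euclidean norm, which is a different class.

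**Techniques.** We use the odd–even split of [2]. We also use chains that tolerate small hidden coordinates [10, 11] and an oracle model in the spirit of [12]. Novoselov et al. [13] hide monotone chains in Euclidean space with a localization that preserves monotonicity. Diakonikolas and Guzmán [14] hide chains with random signs in $\ell_p$ spaces and observe that the required concentration fails at $p=1$. We extend Lipschitz functions by McShane's formula [15].

### 1.3 Contribution

- **Monotone VIs.** For $d\ge K^C$, every $K$-round algorithm with at most $\exp(d^{1/3})$ local evaluations has, on some instance with monotone $\delta$-similar operators,
$$\mathrm{Gap}\ge\frac{c\,\delta}{\ln^9K}\min\Big\{1,\frac{\ln d}{K}\Big\}$$
with probability at least $0.9$. The loss $\ln^9K$ does not depend on $d$, so the Bregman radius $\ln d$ in (2) is necessary as well. To our knowledge, this is the first lower bound that nearly matches PAUS on the simplex.
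- **Strongly monotone VIs.** In the same model, $K$ rounds cannot guarantee Kullback–Leibler error below $1$ when $\mu\le c\delta/(K\ln^9K)$.
- **Construction.** We build a nonlinear chain whose value at each point uses only polylogarithmically many directions. We embed it in the simplex using stopped random walks. A steep term shared by all machines restores monotonicity without affecting similarity.

**Paper organization.** Section 2 defines the model. Section 3 states the main theorem and describes the hard instance. Section 4 treats strong monotonicity. The proofs are in the appendix.

## 2 Preliminaries

**Notation.** Let $\Delta\subset\mathbb R^d$ be the probability simplex, and set $\mathcal Z=\Delta$ from now on. Let $w(z)=\sum_xz_x\ln z_x$, with Bregman divergence $V(u,v)=\sum_xu_x\ln(u_x/v_x)$. The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones. The map $P_s$ keeps the first $s$ coordinates of a vector and sets the others to zero. Congruences are modulo $2$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute.

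**Assumption 2.1 (Monotonicity and Lipschitzness).** Each $F_k:\Delta\to\mathbb R^d$ satisfies, for all $u,v\in\Delta$,

$$\langle F_k(u)-F_k(v),u-v\rangle\ge0,\qquad\|F_k(u)-F_k(v)\|_\infty\le L\|u-v\|_1.$$

**Assumption 2.2 ($\delta$-similarity).** For all $k,k'$ and $u,v\in\Delta$,

$$\|(F_k-F_{k'})(u)-(F_k-F_{k'})(v)\|_\infty\le\delta\|u-v\|_1.$$

These conditions imply the noise-free assumptions of [1] for the monotone case.

**Definition 2.3.** A *$K$-round algorithm* has $K+1$ local phases separated by $K$ rounds. In a phase, each machine adaptively evaluates its own operator at points of $\Delta$. In a round, each machine sends everything it knows to all other machines. The machines share a random seed. The output $\hat z\in\Delta$ is any measurable function of the seed and all the answers. The total number of evaluations is at most $\exp(d^{1/3})$, whatever answers are received.

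A broadcast followed by a reply counts as two rounds here, which only affects constants. The inner solver of PAUS needs $O(L/\delta)$ evaluations per digit of accuracy [1, Corollary 3.5], so it fits well within the budget when $L\le\delta d^9$. Any affine instance can be solved in one round in this model. A hard instance must therefore be nonlinear.

We use Hoeffding's inequality [16]. If $S$ is a sum of independent variables with ranges of lengths $l_k$, then

$$\Pr(|S-\mathbb ES|>u)\le2\exp\Big(-2u^2\Big/\sum_kl_k^2\Big).$$

The same bound holds for sampling without replacement from a population whose range has length $l_k\equiv l$.

## 3 Monotone case

### 3.1 Main result

**Theorem 3.1.** Let $m\ge2$, $\delta>0$, $K\ge2$ and $d\ge K^C$. For every $K$-round algorithm there are operators satisfying Assumptions 2.1 and 2.2, with $L\le\delta d^9$, such that with probability at least $0.9$,

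$$\mathrm{Gap}(\hat z)\ge\frac{c\,\delta}{\ln^9K}\min\Big\{1,\frac{\ln d}K\Big\}.$$

**Corollary 3.2.** Let $N=\delta\ln d/\varepsilon$. Suppose that $2\le N\le d^{c'}$ and $\varepsilon\le c'\delta/\ln^9N$, where $c'>0$ is a small absolute constant. An algorithm that achieves $\mathrm{Gap}(\hat z)\le\varepsilon$ with probability above $0.1$ on all such instances needs at least $c'N/\ln^9N$ rounds.

Both are proved in Appendix A.8. By (2), $O(N)$ rounds suffice.

We now fix the parameters. Let $T=2^\ell$ be the least power of two that is at least $2K+2$ and at least a sufficiently large absolute constant. We may assume $d\ge T^{1024}$. Put

$$\eta=T^{-6},\qquad\theta=T^{-12},\qquad\Gamma=\min\Big\{T,\frac{\ln d}{4\ln T}\Big\}\ge256.$$

Let $p\ge1$ be the least power of two with $T/p^2\le\Gamma$. Then

$$T/p^2\ge\Gamma/4\ge64,\qquad T^{T/p^2}\le d^{1/4}. \tag{3}$$

### 3.2 A chain with few active directions

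We first work in $\mathbb R^T$. For points $a$ we use the convention $a_s=1$ for $s\le0$. For directions $h$ we use $h_s=0$. Define

$$\mathcal C=\{a:1\ge a_1\ge\dots\ge a_T\ge0\},\qquad\mathcal C_r=\mathcal C+[-r,r]^T,\qquad\lambda_t(a)=a_t-a_{t+1}\quad(0\le t<T).$$

Let $\omega(q)=\min\{\sqrt q,p\}$. The *chain norm* is

$$\|h\|=\max_I\max\Big\{\frac{\omega(|I|)}{|I|}\Big|\sum_{t\in I}h_t\Big|,\ \frac1{\omega(|I|)}\Big|\sum_{t\in I}(-1)^th_t\Big|\Big\},$$

where $I$ ranges over the intervals in $\{1,\dots,T\}$. Both $\omega(q)$ and $q/\omega(q)$ are nondecreasing, so

$$\|h\|_\infty\le\|h\|\le\|h\|_1,\qquad\|P_sh\|\le\|h\|.$$

The usual skew-symmetric chain has links $a_t\nabla\lambda_t-\lambda_t\nabla a_t$. It has about $T$ active directions, which is too many for the $\ell_1$ geometry. We replace $a_t$ by a nearly concave function $\tau_t(a)$ that takes few values as $t$ varies.

Let $\zeta_0,\dots,\zeta_\ell$ be independent, with a fixed smooth density supported in $[0,1]$. Set

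$$X_j=\exp\frac{3(\ell-j)+\zeta_j}{\ell},\qquad\sigma(q)=\mathbb E\min_{0\le j\le\ell}X_jq_j\quad(q\in\mathbb R^{\ell+1}).$$

Then $\sigma$ is concave, $1\le X_j\le25$, and $X_j\ge e^{2/\ell}X_{j+1}$. Choose a convex $C^2$ function $\chi$ such that $\chi=0$ on $(-\infty,100\eta]$, $\chi'=1$ on $[200\eta,\infty)$ and $\chi''\le1/\eta$. Put $\tau=\chi\circ\sigma$.

A *block of level $j$* is a set $J=\{r2^j,\dots,(r+1)2^j-1\}\subseteq\{0,\dots,T-1\}$. The block of level $\ell$ is the *root*. Every other block $J$ lies in a parent $J^+$ of the next level. The *window* of $J$ consists of the $2^j$ consecutive integers ending at $\min J$. Let $\bar a_J$ be the mean of $a$ over this window.

Let $q(t,a)=(\bar a_J)_{J\ni t}$, ordered by level, so that $q_0(t,a)=a_t$. Define $\tau_t(a)=\tau(q(t,a))$ and

$$G_i(a)=\sum_{0\le t<T,\ t\equiv i}\big(\tau_t(a)\nabla\lambda_t-\lambda_t(a)\nabla\tau_t(a)\big),\qquad i\in\{0,1\}.$$

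The cutoff $\chi$ spoils concavity near zero. We compensate with the monotone map

$$\psi(a)_s=T\min\{(a_s-\eta)_+,\,T^2\eta\}+T^{-4}(a_s-\eta)_+.$$

**Lemma 3.3.** The operators $G_0+\psi$ and $G_1+\psi$ are monotone on $\mathcal C_{2\theta}$.

See Appendix A.2 for the proof.

**Lemma 3.4.** There are maps $\tilde G_i:\mathbb R^T\to\mathbb R^T$ that equal $G_i$ on $\mathcal C_{2\theta}$ and have the following properties.

(a) For all $a,a',h$, we have $|\langle\tilde G_i(a)-\tilde G_i(a'),h\rangle|\le C\ell^7\|a-a'\|\,\|h\|$.

(b) If $s\not\equiv i$ and $\|a-P_sa\|_\infty\le\theta$, then $\tilde G_i(a)=\tilde G_i(P_sa)\in P_s\mathbb R^T$.

See Appendix A.3 for the proof. Property (b) will stop each machine from advancing past the next link owned by the other type.

### 3.3 Embedding into the simplex

Draw independent uniform vectors $\xi^1,\dots,\xi^d\in\{\pm1\}^T$. Stop each one when its chain norm becomes too large:

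$$v^x_t=\xi^x_t\cdot\mathbb 1\{\|P_{t-1}\xi^x\|\le B\},\qquad B=25\sqrt\ell.$$

Let $A$ be the $T\times d$ matrix with columns $pv^1,\dots,pv^d$. Since $\|P_t\xi^x\|$ is nondecreasing in $t$, we always have $\|v^x\|\le B+1$. Hence

$$\|Ah\|\le p(B+1)\|h\|_1,\qquad\|Ah\|_\infty\le p\|h\|_1. \tag{4}$$

Put $n=\lfloor\frac12dT^{-T/p^2}\rfloor$. By (3),

$$n\ge d^{2/3},\qquad n\theta^2/p^2\ge d^{1/2},\qquad\ln(d/n)\le2T\ell/p^2. \tag{5}$$

**Lemma 3.5.** With probability at least $0.99$, there is a point $z^\circ\in\Delta$, uniform on $n$ coordinates, such that $\|Az^\circ-\mathbf 1\|_\infty\le\theta$.

See Appendix A.4 for the proof.

For $z\in\Delta$, define

$$\check z=\min\{z,2/n\},\qquad o(z)=(z-1/n)_+$$

coordinatewise. Let $u(a)=a-\Pi a$, where $\Pi$ is the Euclidean projection onto $\mathcal C_\theta$. Writing $a=A\check z$, set

$$W(z)=A^\top\psi(a)+d^3\big(|u(a)|^2z+3A^\top u(a)\big)+d^8\big(|o(z)|^2z+3o(z)\big),$$

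$$H_i(z)=A^\top\tilde G_i(a)+W(z).$$

Assign $H_0$ to $\lfloor m/2\rfloor$ machines and $H_1$ to another $\lfloor m/2\rfloor$ machines. If one machine remains, assign it $W$. Let $H$ be the average of the $m$ assigned operators.

**Lemma 3.6.** For every realization of $A$, the operators $H_0,H_1,W$ are monotone and $d^9$-Lipschitz from $\ell_1$ to $\ell_\infty$. Their pairwise differences are $\Lambda$-Lipschitz, where $\Lambda=C_0\ell^8p^2$ and $C_0\ge1$ is an absolute constant.

See Appendix A.5 for the proof. The hard instance $(F_k)$ is obtained by multiplying these operators by $\delta/\Lambda$.

The next two lemmas say that an approximate solution must complete the chain, and that the algorithm stays far from every point that does.

**Lemma 3.7.** Let $z^\circ$ be as in Lemma 3.5. Suppose that $z\in\Delta$ satisfies $\langle H(z'),z-z'\rangle\le1/20$ for all $z'$ on the segment $[z^\circ,z]$. Then $(Az)_t\ge1/2$ for all $t$.

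**Lemma 3.8.** Run a $K$-round algorithm on the random instance. With probability at least $0.94$, every $z\in\Delta$ with $\min_t(Az)_t\ge1/2$ satisfies $V(z,\hat z)\ge1$.

See Appendices A.6 and A.7 for the proofs.

## 4 Extension to strongly monotone VIs

Adding $\mu\nabla w$ to every local operator preserves similarity. It also makes each operator $\mu$-strongly monotone relative to the entropy, in the sense of [1, Assumption 4.1]. Equivalently, we add the composite term $\mu w$ to (1). The solution $z^*$ then satisfies

$$\langle F(z^*),z-z^*\rangle+\mu w(z)-\mu w(z^*)\ge0\qquad\forall z\in\Delta. \tag{6}$$

**Theorem 4.1.** Let $m\ge2$, $K\ge2$, $d\ge K^C$ and $0<\mu\le c\delta/(K\ln^9K)$. For every $K$-round algorithm there are operators satisfying Assumptions 2.1 and 2.2, with $L\le\delta d^9$, such that the solution of (6) satisfies $V(z^*,\hat z)\ge1$ with probability at least $0.9$.

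See Appendix A.8 for the proof. The upper bound of [1, Theorem 4.2] is $O(\frac\delta\mu\ln\frac{\ln d}\varepsilon)$ rounds for $V(z^*,\hat z)\le\varepsilon$. Theorem 4.1 shows that the factor $\delta/\mu$ is necessary up to logarithms. It does not address the factor $\ln(1/\varepsilon)$.

## 5 Conclusion

For monotone VIs on a high-dimensional simplex, the communication complexity of PAUS can be improved by at most a polylogarithmic factor. This remains true with randomization, unlimited messages and extensive black-box local computation.

Three questions are left open. We have not optimized the power of $\ln K$. Our operators are not constructed from a convex–concave function, so the theorem does not cover that subclass. Finally, the proof uses $L\gg\delta$ and assumes that machines access their operators by evaluation rather than through explicit descriptions.

## A Appendix with proofs

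### A.1 Local structure of the chain

**Lemma A.1.** The function $\tau$ is $C^2$. Both $\tau$ and $\nabla\tau$ vanish where $\min q\le4\eta$. For $q>0$:

(i) $\min q\le\sigma(q)\le25\min q$.

(ii) $\partial_j\sigma\ge0$ and $\sum_j\partial_j\sigma\le25$. Moreover, $\partial_j\sigma=0$ if $q_j>25\min q$.

(iii) $\sum_{j,j'}|\partial_j\partial_{j'}\tau(q)|\le C\ell^2/\min q$.

**Proof.** For $q>0$, the minimum defining $\sigma$ is almost surely attained at a single index. Hence

$$\partial_j\sigma(q)=\mathbb E\big[X_j\mathbb 1\{j\text{ attains the minimum}\}\big]. \tag{7}$$

Together with $1\le X_j\le25$, this gives (i) and (ii).

Let $f_j$ be the density of $\ln X_j$, so that $\|f_j'\|_{L^1}=O(\ell)$. We have

$$\sigma(q)=\int e^{\min y}\prod_kf_k(y_k-\ln q_k)\,dy,$$

so $\sigma$ is smooth for $q>0$. Formula (7) becomes

$$\partial_j\sigma(q)=\int\frac{e^{y_j}}{q_j}\mathbb 1\{y_j=\min y\}\prod_kf_k(y_k-\ln q_k)\,dy.$$

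On the support of the integrand, $e^{y_j}/q_j\le25$. Differentiating in $q_{j'}$ and summing over $j$ gives

$$\sum_j|\partial_{j'}\partial_j\sigma|\le25\big(1+\|f'_{j'}\|_{L^1}\big)/q_{j'}.$$

Summing over $j'$ proves (iii) with $\sigma$ in place of $\tau$. The additional term for $\tau$ is at most $625\chi''(\sigma)\le625/\eta$, and it vanishes unless $\min q\le200\eta$. This proves (iii).

For every $q$ we have $\sigma(q)\le25(\min q)_+$. Thus $\tau=0$ where $\min q\le4\eta$, and the remaining claims follow. $\square$

For a block $J\ni t$ of level $j$, write $\tau_{t,J}(a)=(\partial_j\tau)(q(t,a))$. Then

$$\nabla\tau_t=\sum_{J\ni t}\tau_{t,J}\nabla\bar a_J.$$

Fix $b\in\mathcal C$. Call $t$ *live* if $b_t\ge2\eta$. Call a block $J$ *critical* if it is the root, or if

$$\bar b_J\ge2\eta\quad\text{and}\quad\bar b_{J^+}>e^{1/\ell}\,\bar b_J.$$

**Lemma A.2.** There are $O(\ell^3)$ critical blocks. On the set $\{a:\|a-b\|_\infty<3\theta\}$, the following hold.

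(i) $\tau_t=0$ unless $t$ is live, and $\tau_{t,J}=0$ unless $t$ is live and $J$ is critical.

(ii) The set $\{0,\dots,T-1\}$ splits into $O(\ell^3)$ intervals, called *pieces*, such that $\tau_t$ and $\tau_{t,J}$ do not depend on $t$ within a piece. For $\tau_{t,J}$, the index $t$ ranges over $J$.

(iii) $\sum_{t\text{ live}}|\lambda_t(a)|/b_t=O(\ell)$.

**Proof.** Fix a level below $\ell$. Let $\beta_r=\bar b_J$ for the block with index $r$, and put $\beta_r=1$ for $r\le0$. This sequence is nonincreasing, and $\bar b_{J^+}\le\beta_{r-2}$. A critical block therefore has $\ln\beta_{r-2}-\ln\beta_r>1/\ell$. Over the indices with $\beta_r\ge2\eta$, these nonnegative differences sum to at most $2\ln(1/\eta)=O(\ell)$. So each level has $O(\ell^2)$ critical blocks.

If $t$ is not live, then $a_t<4\eta$ and Lemma A.1 applies.

Let $t$ be live. Every $J\ni t$ has $\bar b_J\ge b_t\ge2\eta$, so $\bar a_J/\bar b_J\in[e^{-1/(2\ell)},e^{1/(2\ell)}]$. If $J\ni t$ is not critical and has level $j$, then $\bar a_{J^+}\le e^{2/\ell}\bar a_J$. Hence

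$$X_j\bar a_J\ge X_{j+1}\bar a_{J^+}.$$

Thus the noncritical blocks can be removed from the minimum in the definition of $\sigma$ and in (7). This proves (i). It also proves (ii), after cutting at the ends of the critical blocks and after the last live index.

For (iii), use $|\lambda_t(a)|\le b_t-b_{t+1}+6\theta$. We have $(b_t-b_{t+1})/b_t\le\ln(b_t/b_{t+1})$ for all live indices except the last, whose term is at most $1$. The sum is therefore at most $\ln(1/\eta)+1+3T\theta/\eta$. $\square$

### A.2 Proof of Lemma 3.3

Let $a\in\mathcal C_{2\theta}$, and choose $b\in\mathcal C$ with $\|a-b\|_\infty\le2\theta$. The skew-symmetric terms of the Jacobian cancel in the quadratic form, leaving

$$\langle DG_i(a)h,h\rangle=-\sum_{t\equiv i,\ t\text{ live}}\lambda_t(a)\,\nabla^2\tau_t(a)[h,h].$$

For live $t$, all coordinates in the windows of the blocks containing $t$ exceed $\eta$.

**Step 1.** Replace $\lambda_t(a)$ by $\lambda_t(b)\ge0$. By Lemma A.1(iii), the total error is at most

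$$4\theta T\cdot C\ell^2\eta^{-1}\max_{s:\,a_s>\eta}h_s^2\le T^{-4}\sum_{s:\,a_s>\eta}h_s^2.$$

**Step 2.** Write $\sigma_t(a)=\sigma(q(t,a))$. Concavity of $\sigma_t$ gives

$$\nabla^2\tau_t[h,h]\le\chi''(\sigma_t)\langle\nabla\sigma_t,h\rangle^2.$$

Suppose $\chi''(\sigma_t)>0$. Then $\min q(t,a)\le200\eta$, and so $b_t\le201\eta$. By Lemma A.1(ii), only windows with mean at most $5000\eta$ contribute to $\nabla\sigma_t$. Their indices belong to

$$S=\{s:\eta<a_s<T^2\eta\}.$$

Thus $\langle\nabla\sigma_t,h\rangle^2\le625\sum_{s\in S}h_s^2$. The sum of $\lambda_t(b)$ over indices with $b_t\le201\eta$ is at most $201\eta$. Since $\chi''\le1/\eta$, we obtain

$$\langle DG_i(a)h,h\rangle\ge-201\cdot625\sum_{s\in S}h_s^2-T^{-4}\sum_{s:\,a_s>\eta}h_s^2.$$

The slope of $\psi$ is $T+T^{-4}$ on $S$ and at least $T^{-4}$ wherever $a_s>\eta$. It compensates for both terms. Integrating along segments in the convex set $\mathcal C_{2\theta}$ proves the lemma. $\square$

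### A.3 Proof of Lemma 3.4

Fix $i$.

**Step 1: decomposition.** Set $\tau_t=0$ for $t\ge T$. Let $\pi_J$ be the mean of $\tau_t$ over the $|J|$ consecutive indices starting at $\max J$. Put $\pi_{J^+}=0$ when $J$ is the root. Since $\pi_{\{t\}}=\tau_t$, telescoping gives $\tau_t=\sum_{J\ni t}(\pi_J-\pi_{J^+})$.

With $\omega_J=\omega(|J|)$, we therefore have $G_i=\sum_J(\phi_Jg_J+\phi'_Jg'_J)$, where

$$\phi_J=\omega_J(\pi_J-\pi_{J^+}),\qquad g_J=\omega_J^{-1}\sum_{t\in J,\ t\equiv i}\nabla\lambda_t,$$

$$\phi'_J=-\omega_J^{-1}\sum_{t\in J,\ t\equiv i}\lambda_t\tau_{t,J},\qquad g'_J=\omega_J\nabla\bar a_J.$$

For an interval $I$, the sum $\sum_{t\in I,\,t\equiv i}\langle\nabla\lambda_t,h\rangle$ is an alternating sum of at most $|I|+1$ consecutive coordinates of $h$. Thus

$$\Big|\sum_{t\in I,\ t\equiv i}\langle\nabla\lambda_t,h\rangle\Big|\le2\omega(|I|)\|h\|,\qquad|\langle\nabla\bar a_J,h\rangle|\le\frac{\|h\|}{\omega_J}. \tag{8}$$

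Write the whole decomposition as $G_i=\sum_\alpha\phi_\alpha g_\alpha$. By (8), $|\langle g_\alpha,h\rangle|\le2\|h\|$ for every $\alpha$.

The coefficients have the following property:

$$s\not\equiv i,\ \ \|a-P_sa\|_\infty\le4\eta\ \ \Longrightarrow\ \ \phi_\alpha(a)=\phi_\alpha(P_sa),\ \text{ and }\phi_\alpha(a)=0\text{ unless }g_\alpha\in P_s\mathbb R^T. \tag{9}$$

To see this, note that $\tau_t$ and $\tau_{t,J}$ vanish for $t>s$, and depend only on $P_sa$ for $t\le s$. If $t\le s$ and $t\equiv i$, then $t+1\le s$, so $\lambda_t$ also depends only on $P_sa$. Finally, $\phi_J\ne0$ requires $\max J\le s$, and $\phi'_J\ne0$ requires $\min J\le s$. In each case the corresponding vector is supported on the first $s$ coordinates.

**Step 2: sparsity and Lipschitz bounds on $\mathcal C_{2\theta}$.** Fix $a\in\mathcal C_{2\theta}$ and apply Lemma A.2.

The coefficient $\phi'_J$ is zero unless $J$ is critical. For a nonroot block, $\phi_J$ is zero unless $t\mapsto\tau_t$ changes value among the $3|J|$ indices starting at $\max J$. Each change affects at most three blocks per level. So at most $\nu=O(\ell^4)$ coefficients are nonzero at $a$.

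By (8) and Lemma A.2(i),

$$|\langle\nabla\pi_J,h\rangle|\le25\|h\|\sum_{J'\text{ critical}}\frac{\min\{|J|,|J'|\}}{|J|\,\omega_{J'}}\le\frac{C\ell^3}{\omega_J}\|h\|.$$

The last inequality uses that $\omega(q)$ and $q/\omega(q)$ are nondecreasing. Applying this to $J$ and $J^+$ gives $|\langle\nabla\phi_J,h\rangle|\le C\ell^3\|h\|$.

The derivative of $\phi'_J$ has two parts. Where $\lambda_t$ is differentiated, sum over each piece separately and use (8). This part is $O(\ell^3)\|h\|$. Where $\tau_{t,J}$ is differentiated, Lemmas A.1(iii) and A.2(iii) give the bound

$$C\ell^2\|h\|_\infty\sum_{t\text{ live}}|\lambda_t(a)|/b_t=O(\ell^3)\|h\|.$$

Since $\mathcal C_{2\theta}$ is convex, every $\phi_\alpha$ is $M$-Lipschitz on it in the chain norm, with $M=O(\ell^3)$.

**Step 3: extending one coefficient.** Fix $\phi=\phi_\alpha$. Define

$$\rho(a)=\min_{y\in\mathcal C_{2\theta}}\|a-y\|,\qquad\hat\phi(a)=\min_{y\in\mathcal C_{2\theta}}\{\phi(y)+3M\|a-y\|\}.$$

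The function $\hat\phi$ is a $3M$-Lipschitz extension of $\phi$ from $\mathcal C_{2\theta}$. Comparison with a nearest point shows that every minimizer in its definition has $\|a-y\|\le2\rho(a)$.

We modify $\hat\phi$ so that it ignores small tails exactly. Put $\varphi_0(a)=\hat\phi(0)$. For $t=1,\dots,T$, let $\varphi_t(a)$ be the median of

$$\hat\phi(P_ta)-\tfrac tTM\rho(a),\qquad\varphi_{t-1}(a),\qquad\hat\phi(P_ta)+\tfrac tTM\rho(a).$$

A median of $4M$-Lipschitz functions is $4M$-Lipschitz, so every $\varphi_t$ is $4M$-Lipschitz. Let $\operatorname{soft}(x,\kappa)=\operatorname{sign}(x)(|x|-\kappa)_+$, and define

$$\tilde\phi=\operatorname{soft}(\varphi_T,4M\rho).$$

This function is $8M$-Lipschitz and equals $\phi$ on $\mathcal C_{2\theta}$.

Now let $s\not\equiv i$ and $\|a-P_sa\|_\infty\le\theta$. Since $P_s\mathcal C\subseteq\mathcal C$, for every $r\ge\theta$,

$$y\in\mathcal C_r\ \Longrightarrow\ y':=P_sy+(a-P_sa)\in\mathcal C_r,\qquad a-y'=P_s(a-y). \tag{10}$$

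It follows that $\rho(a)=\min_y\|P_s(a-y)\|$. In particular, $\rho(P_ta)=\rho(a)$ for every $t\ge s$.

We claim that

$$|\hat\phi(P_ta)-\hat\phi(P_{t-1}a)|\le M\rho(a)/T\qquad(t>s). \tag{11}$$

If $\rho(a)>\eta$, the left side is at most $3M\theta\le M\eta/T$. If $\rho(a)\le\eta$, every minimizer $y$ for $\hat\phi(a)$ has $\|y-P_sy\|_\infty\le4\eta$. Then (9) and (10) give

$$\hat\phi(a)=\min_{y\in\mathcal C_{2\theta}}\{\phi(P_sy)+3M\|P_s(a-y)\|\}.$$

The same formula holds for each $P_ta$ with $t\ge s$, and its right side depends only on $P_sa$. So the left side of (11) is zero in this case.

By (11), the medians do not change after step $s$. Thus $\varphi_T(a)=\varphi_s(a)$, which depends only on $P_sa$. This proves $\tilde\phi(a)=\tilde\phi(P_sa)$.

Suppose also that $g_\alpha\notin P_s\mathbb R^T$. By (10), there is a nearest point $y'\in\mathcal C_{2\theta}$ with the same tail as $a$. By (9), $\phi(y')=0$. Hence $|\hat\phi(a)|\le3M\rho(a)$ and $|\varphi_T(a)|\le4M\rho(a)$. Therefore $\tilde\phi(a)=0$.

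**Step 4: restoring sparsity.** Let $\kappa(a)$ be the $(\nu+1)$-st largest of the numbers $|\tilde\phi_\alpha(a)|$, or zero if there are fewer than $\nu+1$ of them. This function is $8M$-Lipschitz, and it vanishes on $\mathcal C_{2\theta}$ by Step 2. Define

$$\tilde G_i(a)=\sum_\alpha\operatorname{soft}\big(\tilde\phi_\alpha(a),\kappa(a)\big)\,g_\alpha.$$

Then $\tilde G_i=G_i$ on $\mathcal C_{2\theta}$, and (b) follows from Step 3. Each coefficient is $16M$-Lipschitz, and at most $\nu$ are nonzero at any point. Consequently,

$$|\langle\tilde G_i(a)-\tilde G_i(a'),h\rangle|\le2\nu\cdot16M\cdot2\,\|a-a'\|\,\|h\|,$$

which proves (a). $\square$

### A.4 Proof of Lemma 3.5

Split $\{1,\dots,T\}$ into segments of length $2p^2$, and split each segment by parity. This gives $T/p^2$ classes of size $p^2$. Call a sign vector $\xi$ *good* if its sum on every class is $p$.

By Stirling's formula, each class has this sum with probability at least $c/p\ge1/T$. The expected number of good columns is therefore at least $2n$. By Chebyshev's inequality, there are at least $n$ good columns with probability at least $1-2/n$.

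Condition on $\xi$ being good. Its entries have mean $1/p$ and are uniformly permuted within each class. Put $\xi'=\xi-\mathbf 1/p$, and fix an interval $I$. Classes contained in $I$ contribute zero to both $\sum_I\xi'_t$ and $\sum_I(-1)^t\xi'_t$. At most four partial classes remain, each with at most $\omega(|I|)^2$ terms.

By Hoeffding's inequality without replacement, each partial sum exceeds $6\sqrt\ell\,\omega(|I|)$ in absolute value with probability at most $2e^{-18\ell}$. A union bound shows that $\|\xi'\|\le24\sqrt\ell$ except with probability $T^{-20}$. Since $\|\mathbf 1/p\|\le1$, outside this event we have $\|\xi\|\le B$ and $v=\xi$. Hence

$$\big|\mathbb E[pv_t\mid\xi\text{ good}]-1\big|\le pT^{-20}\le\theta/2.$$

Let $z^\circ$ be uniform on the first $n$ good columns. Conditional on the set of good columns, these columns are independent. Hoeffding's inequality gives

$$\Pr(\|Az^\circ-\mathbf 1\|_\infty>\theta)\le2T\exp\big(-n\theta^2/(8p^2)\big).$$

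By (5), the total failure probability is below $0.01$. $\square$

### A.5 Proof of Lemma 3.6

**Step 1: Lipschitz bounds.** The map $z\mapsto\check z$ is $1$-Lipschitz in $\ell_1$ and in $\ell_2$. By (4) and Lemma 3.4(a), the map $z\mapsto A^\top\tilde G_i(A\check z)$ is Lipschitz from $\ell_1$ to $\ell_\infty$ with constant

$$C\ell^7p^2(B+1)^2=O(\ell^8p^2).$$

The term $W$ cancels in every pairwise difference, so the similarity claim follows.

The Euclidean operator norm of $A$ is at most $T\sqrt d$, and $|u(a)|\le|a|\le T$. Therefore each of the three maps

$$A^\top\tilde G_i(a),\qquad A^\top\psi(a),\qquad|u(a)|^2z+3A^\top u(a)$$

is $d^2$-Lipschitz in $z$ in the Euclidean norm. The map $|o(z)|^2z+3o(z)$ is $6$-Lipschitz. So $H_0,H_1,W$ are $d^9$-Lipschitz in the Euclidean norm, and hence from $\ell_1$ to $\ell_\infty$.

**Step 2: the penalty terms.** Let $Q$ be a linear map, and let $r(z)$ be $Qz$ minus its Euclidean projection onto a closed convex set. Put $S(z)=|r(z)|^2z+3Q^\top r(z)$.

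Consider a segment in $\Delta$ with direction $h$. Dots denote derivatives along it, which exist almost everywhere. Firm nonexpansiveness gives $\langle\dot r,Qh\rangle\ge|\dot r|^2$. Since $|z|\le1$,

$$\langle\dot S,h\rangle\ge|r|^2|h|^2-2|r||\dot r||h|+3|\dot r|^2\ge\tfrac12|r|^2|h|^2. \tag{12}$$

This applies to $r(z)=o(z)$ and to $r(z)=u(Az)$.

**Step 3: monotonicity.** Define the convex, relatively open set

$$\mathcal R=\{z\in\Delta:\ |o(z)|<1/n,\ |u(Az)|<\theta\}.$$

Let $E$ be any of $H_0,H_1,W$. We show that almost everywhere on every segment,

$$\langle\dot E,h\rangle\ge0\ \text{ in }\mathcal R,\qquad\langle\dot E,h\rangle\ge d^2|h|^2\ \text{ outside }\mathcal R. \tag{13}$$

There are three cases.

- Suppose $|o(z)|\ge1/n$. By (12), the last penalty contributes at least $d^6|h|^2/2$. The other terms contribute at least $-2d^5|h|^2$.
- Suppose $|o(z)|<1/n$ and $|u(Az)|\ge\theta$. Then $\check z=z$ in a neighborhood. The middle penalty contributes at least $d^3\theta^2|h|^2/2\ge2d^2|h|^2$. The term with $\tilde G_i$ contributes at least $-d^2|h|^2$, and the rest are nonnegative.
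- Suppose $z\in\mathcal R$. In a neighborhood, $\check z=z$ and $Az\in\mathcal C_{2\theta}$, so $\tilde G_i=G_i$. Apply Lemma 3.3, the monotonicity of $\psi$, and (12).

Integrating (13) proves monotonicity. By averaging, (13) also holds for $H$. $\square$

### A.6 Proof of Lemma 3.7

Put $h=z-z^\circ$ and $a^\circ=Az^\circ$. We have $o(z^\circ)=0$ and $u(a^\circ)=0$. Thus $z^\circ\in\mathcal R$ and

$$H(z^\circ)=A^\top\big(\alpha(G_0+G_1)(a^\circ)+\psi(a^\circ)\big),\qquad\alpha=\lfloor m/2\rfloor/m\in[\tfrac13,\tfrac12].$$

At $a=\mathbf 1$, every $\lambda_t$ vanishes and every $\tau_t$ equals the same number $\tau^*\in[0.99,2]$. Therefore

$$(G_0+G_1)(\mathbf 1)=\tau^*\sum_t\nabla\lambda_t=-\tau^*e_T.$$

Also $\|a^\circ-\mathbf 1\|\le T\theta$ and $\|\psi(a^\circ)\|_1\le2T^{-2}$. Lemma 3.4(a) and (4) now give

$$\langle H(z^\circ),h\rangle=\alpha\tau^*\big(1-(Az)_T\big)+O(1/T). \tag{14}$$

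The hypothesis with $z'=z^\circ$ yields $(Az)_T\ge0.8$. Since $(Az)_T\le p$, equation (14) also gives $\langle H(z^\circ),h\rangle\ge-T$.

Let $y=z-\beta h$, with $\beta\in[0,1]$, be the last point of $[z^\circ,z]$ in the closure of $\mathcal R$. Apply the hypothesis at $z'=z-\beta h/2$. By (13),

$$\frac1{20}\ge\frac\beta2\langle H(z'),h\rangle\ge\frac\beta2\Big(-T+\frac\beta2d^2|h|^2\Big).$$

Hence $|z-y|^2\le3T/d^2$, and

$$\|A(z-y)\|_\infty\le p\sqrt d\,|z-y|\le0.1.$$

Since $Ay\in\mathcal C_{2\theta}$, we have $(Ay)_t\ge(Ay)_T-4\theta$ for every $t$. It follows that $(Az)_t\ge0.8-0.2-4\theta\ge1/2$. $\square$

### A.7 Proof of Lemma 3.8

Let $\mathcal F_s$ be generated by the algorithm's seed and the signs $\xi^x_t$ with $t\le s$. The matrix $P_sA$ is $\mathcal F_s$-measurable.

**Step 1: one query.** Let $H_i^{(s)}$ and $W^{(s)}$ be the operators obtained by replacing $A$ with $P_sA$. Suppose that

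$$|(A\check z)_t|\le\theta\qquad\text{for all }t>s. \tag{15}$$

Put $a=A\check z$. Clearly $\psi(a)=\psi(P_sa)\in P_s\mathbb R^T$. By (10), the projection $\Pi a$ has the same tail as $a$, and its first $s$ coordinates depend only on $P_sa$. So $u(a)=u(P_sa)\in P_s\mathbb R^T$, and $W(z)=W^{(s)}(z)$. If $s\not\equiv i$, Lemma 3.4(b) also gives $H_i(z)=H_i^{(s)}(z)$.

Now let $z$ be $\mathcal F_s$-measurable and $t>s$. Conditional on $\mathcal F_{t-1}$, the quantity $(A\check z)_t$ is a sum of independent signs with coefficients bounded by $p\check z_x$. Since $\sum_x\check z_x^2\le2/n$, Hoeffding's inequality and (5) give

$$\Pr\big((15)\text{ fails}\mid\mathcal F_s\big)\le2T\exp\big(-n\theta^2/(4p^2)\big)\le2T\exp(-d^{1/2}/4). \tag{16}$$

**Step 2: the whole run.** Define an ideal run with the same seed. In phase $r\in\{0,\dots,K\}$, a machine holding $H_i$ is answered using $H_i^{(s)}$, where $s\in\{r,r+1\}$ and $s\not\equiv i$. A machine holding $W$ is answered using $W^{(r)}$. All answers are multiplied by $\delta/\Lambda$.

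By induction, all information at the start of phase $r$ is $\mathcal F_r$-measurable. Within that phase, a machine's queries and its decisions to query are measurable with respect to its own $\mathcal F_s$. At the end of the phase, all information is $\mathcal F_{r+1}$-measurable. The ideal output $\tilde z$ is therefore $\mathcal F_{T/2}$-measurable.

By (16), the expected number of ideal queries that violate (15) is at most

$$2T\exp(d^{1/3}-d^{1/2}/4)\le0.01.$$

If none does, the real and ideal runs coincide. Thus $\Pr(\hat z=\tilde z)\ge0.99$.

**Step 3: distance from the output.** Put $f_x=\frac1{2p}\sum_{t>T/2}v^x_t$. Conditioning on one row at a time gives

$$\mathbb E[e^{f_x}\mid\mathcal F_{T/2}]\le\cosh\Big(\frac1{2p}\Big)^{T/2}\le\exp\frac T{16p^2}.$$

By Markov's inequality, with probability at least $0.95$,

$$\ln\sum_x\tilde z_xe^{f_x}\le\frac T{16p^2}+3.$$

If $\min_t(Az)_t\ge1/2$, then

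$$\langle z,f\rangle=\frac1{2p^2}\sum_{t>T/2}(Az)_t\ge\frac T{8p^2}.$$

Jensen's inequality gives $V(z,\tilde z)\ge\langle z,f\rangle-\ln\sum_x\tilde z_xe^{f_x}$. By (3), the right side is at least $T/(16p^2)-3\ge1$, simultaneously for all such $z$. Combining this with Step 2 proves the lemma. $\square$

### A.8 Proofs of Theorem 3.1, Corollary 3.2 and Theorem 4.1

By Lemma 3.6, every realization of the scaled instance satisfies Assumptions 2.1 and 2.2 with $L\le\delta d^9$. The conclusions of Lemmas 3.5 and 3.8 hold together with probability at least $0.93$. By averaging, there is a fixed realization for which $z^\circ$ exists and the conclusion of Lemma 3.8 holds with probability at least $0.9$ over the seed. We work with this realization and on this event. Recall that $T=O(K)$ and $\ell=O(\ln K)$.

**Proof of Theorem 3.1.** Suppose that $\mathrm{Gap}(\hat z)\le\delta/(20\Lambda)$. Since $F=(\delta/\Lambda)H$, Lemma 3.7 gives $\min_t(A\hat z)_t\ge1/2$. Lemma 3.8 then gives $V(\hat z,\hat z)\ge1$, a contradiction. Using (3), we conclude that

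$$\mathrm{Gap}(\hat z)>\frac\delta{20C_0\ell^8p^2}\ge\frac{\delta\,\Gamma}{80C_0\ell^8T}\ge\frac{c\,\delta}{\ln^9K}\min\Big\{1,\frac{\ln d}K\Big\}.\qquad\square$$

**Proof of Corollary 3.2.** An algorithm with fewer than $c'N/\ln^9N$ rounds can be padded to $K=\lceil c'N/\ln^9N\rceil$ rounds. For small $c'$, the hypotheses give $2\le\ln d\le K\le N\le d^{1/C}$. Theorem 3.1 then gives, with probability at least $0.9$,

$$\mathrm{Gap}(\hat z)\ge\frac{c\,\delta\ln d}{K\ln^9N}\ge\frac c{2c'}\,\varepsilon>\varepsilon.\qquad\square$$

**Proof of Theorem 4.1.** The term $\mu\nabla w$ is known to the algorithm, so Lemma 3.8 still applies. Take $z=z^\circ$ in (6). Since $w(z^\circ)=-\ln n$ and $w\ge-\ln d$, inequality (5) gives

$$\langle H(z^*),z^*-z^\circ\rangle\le\frac{\Lambda\mu}\delta\ln\frac dn\le\frac{2C_0\ell^9T\mu}\delta\le\frac1{20},$$

provided the constant in the assumption on $\mu$ is small enough.

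For $z'=z^*-\beta(z^*-z^\circ)$ with $\beta\in[0,1]$, monotonicity gives

$$\langle H(z'),z^*-z'\rangle\le\beta\,\langle H(z^*),z^*-z^\circ\rangle\le\frac1{20}.$$

By Lemma 3.7, $\min_t(Az^*)_t\ge1/2$. Lemma 3.8 now gives $V(z^*,\hat z)\ge1$. $\square$
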